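# The Sample Complexity of Uniform Model Recovery in Low-Rank Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $n$ agents with $q$ actions each has $q^n$ joint actions. Mahajan et al. (2021a) proposed modelling rewards and transitions as tensors of CP-rank $k$. They gave a PAC bound of order $q^{n/2}$ that also depends on the coherence $\mu$, the component weights and spectral properties of the model. We determine the cost of estimating every entry of such a model to accuracy $\epsilon$ from noisy transitions. With well-conditioned factors, about $\mu^{2(n-1)}q/\epsilon^2$ transitions per state suffice, whatever the weights. With arbitrary factors, the cost is

$$\frac1{\epsilon^2}\sum_{l=0}^{k}\binom nl\mu^{2(n-l)}(q-\mu^2)^l .$$

For $\mu\ge2$, and allowing a known constant offset, both rates are minimax optimal up to logarithms and polynomials in $n$, $k$ and the number of states. For arbitrary factors and $n\ge 2k-1$, the optimal exponent of $q$ is $k$ with adaptive exploration and $2k-1$ without it. The learnt model evaluates all policies simultaneously.

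## 1 Introduction

In cooperative multi-agent reinforcement learning, a learner can try only a tiny fraction of the joint actions. A model used for planning must nevertheless be accurate on all of them, because the planner may select any one. Structural assumptions are needed to close this gap.

The Tesseract framework (Mahajan et al., 2021a) assumes that the reward and each transition probability have low CP-rank as functions of the joint action. Its main result, Theorem 2 of that paper, estimates these tensors from $O(q^{n/2})$ samples, and its Theorem 3 deduces an error bound for every policy. The sample bound grows with the ratio of the largest to the smallest component weight. The proof is given for orthogonal symmetric tensors with three agents.

We ask what the optimal bound is, and what remains of it when the factors are far from orthogonal. The second question matters because nonnegative factors are orthogonal only when their supports are disjoint. The table shows the dependence on $q$ for fixed $n\ge 2k-1$ and $\mu\ge2$, ignoring logarithms.

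| Factors | Tesseract | Upper bound here | Lower bound here |
|---|---|---|---|
| Well conditioned | $q^{n/2}$ | $q$ | $q$ |
| Arbitrary, adaptive exploration | none | $q^k$ | $q^k$ |
| Arbitrary, non-adaptive exploration | none | $q^{2k-1}$ | $q^{2k-1}$ |

Our formulation differs from the earlier theorem in two ways. First, the learner chooses its exploratory joint actions, as centralised training permits, rather than drawing them independently from a fixed policy. Second, we bound the largest entrywise error. The earlier theorem is stated in the unnormalised Frobenius norm, in which even constant transition tensors need $\Omega(q^n/\epsilon^2)$ samples (Appendix B). Its application to policy evaluation uses only entrywise error.

The contributions are:

1. A sharp bound on the largest entry of a sum of $k$ incoherent rank-one tensors, valid under arbitrary cancellation (Theorem 1).
2. Entrywise PAC bounds for any number of agents, with no condition on component weights or signal strength (Theorem 2).
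3. Matching lower bounds, including a separation between adaptive and non-adaptive exploration (Theorem 3).
4. Evaluation of every policy from a single trajectory (Theorem 4).

## 2 Background

**Cooperative setting.** A multi-agent MDP (MMDP) has a finite state set $S$, a discount $\gamma\in[0,1)$, and $n\ge2$ agents with action set $U$ of size $q\ge2$. Playing $\mathbf u\in U^n$ in state $s$ gives a reward in $[0,1]$ with mean $\hat R(s)(\mathbf u)$ and leads to $s'$ with probability $\hat P(s,s')(\mathbf u)$.

We count the transitions that a learner requests from each state. Theorem 4 converts this count into a trajectory length. A learner is *non-adaptive* if it draws all its requests before observing anything.

**Tensors.** We identify a tensor of order $m$ with a function $g:U^m\to\mathbb R$. Inner products use the uniform probability measure, so

$$\|g\|_2^2=q^{-m}\sum_{\mathbf u}g(\mathbf u)^2,\qquad \|g\|_\infty=\max_{\mathbf u}|g(\mathbf u)|.$$

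The *coherence* of a nonzero $f:U\to\mathbb R$ is $\|f\|_\infty/\|f\|_2\in[1,\sqrt q]$. For $1\le\mu\le\sqrt q$, a *$(k,\mu)$-tensor* is one of the form

$$g=\sum_{r=1}^{k'}w_r\,f_{r,1}\otimes\cdots\otimes f_{r,m},\qquad k'\le k,\quad \|f_{r,i}\|_2=1,\quad\|f_{r,i}\|_\infty\le\mu. \tag{1}$$

The weights $w_r$ are arbitrary real numbers.

**The rate function.** Define

$$D(m,t)=\sum_{l=0}^{t}\binom ml\mu^{2(m-l)}(q-\mu^2)^l=q^m\Pr\big[\mathrm{Bin}(m,1-\mu^2/q)\le t\big],$$

with $D(m,-1)=0$. Pascal's rule and the addition of independent binomials give

$$D(m,t)=\mu^2D(m-1,t)+(q-\mu^2)D(m-1,t-1), \tag{2}$$

$$D(m,t)\,D(m',t')\le D(m+m',t+t'). \tag{3}$$

The function $D$ is nondecreasing in both arguments, and $D(1,1)=q$. For fixed $\mu$ and $t\le m$, it is $\Theta(q^t)$.

## 3 Methodology

We describe how to learn one $(k,\mu)$-tensor $T$ of order $n$ with $\|T\|_\infty\le1$. A query at $\mathbf u$ returns a fresh observation with mean $T(\mathbf u)$, lying in a fixed interval of length one. The target accuracy is $\epsilon$ and the failure probability is $\delta$.

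### 3.1 Weighted tables and certificates

For a prefix $x\in U^j$, let $T_x=T(x,\cdot)$ be its *slice*. Put

$$\mathcal R_j=\operatorname{span}\{T_x:x\in U^j\},\qquad \mathcal L_j=\operatorname{span}\{T(\cdot,y):y\in U^{n-j}\}.$$

Both spaces have dimension at most $k$. The algorithms take as input numbers $\Lambda(m)\ge1$ such that every function $g$ of $m$ actions in any of these spaces satisfies

$$\|g\|_\infty^2\le\Lambda(m)\|g\|_2^2. \tag{4}$$

Theorem 1 supplies these numbers.

**Harmonic lists.** A *weighted list* is a finite list of points, each with a weight at least one. Its *cost* is the sum of its squared weights. For $m\ge1$, set

$$C=2+k\ln(25k\Lambda(m))+2\ln(4n/\delta).$$

A *harmonic list* in $U^m$ consists of $\lceil C\Lambda(m)\rceil$ independent uniform points, where the $i$-th point has weight $\lceil2\sqrt{C\Lambda(m)/i}\,\rceil$. For $m=0$, it consists of the empty word with weight one.

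**The table.** For $1\le j\le n$, let $Y_j$ be a harmonic list in $U^{n-j}$, with weights $\omega(y)$. Write $\omega_{\max}$ for the largest of these weights over all $j$. Each algorithm also keeps weighted lists $X_j$ in $U^j$, with weights $v(x)$. The list $X_0$ is the empty word with weight one.

For each $1\le j\le n$ and $y\in Y_j$, the table contains estimates of

- $T(x,y)$ for $x\in X_j$;
- $T(x,a,y)$ for $x\in X_{j-1}$ and $a\in U$.

Each estimate averages $\lceil \ell\, v(x)^2\omega(y)^2/\eta^2\rceil$ fresh observations. Here $\eta$ is a tolerance, $\ell=\ln(4M/\delta)$, and $M$ bounds the number of table entries.

For $\alpha\in\mathbb R^{X_j}$, define

$$|\alpha|_v=\sum_x\frac{|\alpha(x)|}{v(x)},\qquad T_\alpha=\sum_x\alpha(x)T_x,\qquad T_{\alpha,a}=T_\alpha(a,\cdot).$$

Let $\bar T_\alpha$ and $\bar T_{\alpha,a}$ be the same combinations of table entries. They are defined on $Y_j$ and $Y_{j+1}$ respectively. Finally, put $\|h\|_{(j)}=\max_{y\in Y_j}\omega(y)|h(y)|$.

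**Certificates.** A *certificate* for a prefix $z\in U^m$ is a sequence $\alpha_0=1,\alpha_1,\dots,\alpha_m$, with $\alpha_j\in\mathbb R^{X_j}$, such that

$$|\alpha_j|_v\le1,\qquad \|\bar T_{\alpha_{j-1},z_j}-\bar T_{\alpha_j}\|_{(j)}\le4\eta\qquad(1\le j\le m). \tag{5}$$

Finding a certificate is a linear program. When $m=n$, the number $\bar T_{\alpha_n}$ is the certificate's *value*.

### 3.2 Algorithms

> **Algorithm 1: Non-adaptive estimation**
>
> 1. Set $\eta=\epsilon/(7n)$. Draw $X_j$ and $Y_j$ as harmonic lists for $1\le j\le n$.
> 2. Fill in the table.
> 3. To estimate $T(\mathbf u)$, return the value of a certificate for $\mathbf u$.

The second algorithm adds prefixes only when it needs them. To avoid examining all $q^n$ joint actions, it merges prefixes with similar slices. Call $\alpha,\alpha'\in\mathbb R^{X_j}$ *close* if some $\beta\in\mathbb R^{X_j}$ satisfies

$$|\beta|_v\le\eta/(2k),\qquad\|\bar T_{\alpha-\alpha'-\beta}\|_{(j)}\le3\eta. \tag{6}$$

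This is also a linear program.

> **Algorithm 2: Adaptive estimation**
>
> 1. Set $\eta=\epsilon/(26n^2)$. Draw the lists $Y_j$ and let $X_1,\dots,X_n$ be empty.
> 2. Fill in any missing table entries. Let $Z_0$ contain the empty word, and let $Z_1,\dots,Z_n$ be empty.
> 3. For $j=1,\dots,n$ and each $(z,a)\in Z_{j-1}\times U$, seek a certificate for $za$.
>    - If none exists, append the length-$i$ prefix of $za$ to $X_i$ with weight $2k$, for every $1\le i\le j$. Restart from step 2.
>    - If its last vector is close to the stored vector of some $z'\in Z_j$, set $\mathrm{next}(z,a)=z'$.
>    - Otherwise insert $za$ in $Z_j$, store its last vector, and set $\mathrm{next}(z,a)=za$.
> 4. To estimate $T(\mathbf u)$, start from the empty word $z^0$ and follow $z^j=\mathrm{next}(z^{j-1},u_j)$. Return the value of the certificate of $z^n$.

Algorithm 2 aborts if it needs more than $J=\lceil nk\log_2(2k\omega_{\max}/\eta)\rceil$ restarts. Thus $M$ is known in advance for both algorithms.

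### 3.3 Why this design?

A function with a small mean square may be faint everywhere or large on a few actions. The first kind is detected by repeating a few queries many times, and the second by trying many queries a few times. Harmonic weights cover both cases, and every scale between them, at a logarithmic extra cost.

Algorithm 1 pays for this search in both the prefix and the suffix. Algorithm 2 pays only in the suffix, because a missing certificate tells it which prefixes to measure. This lowers the exponent of $q$ from $2k-1$ to $k$.

## 4 Analysis

Theorem 1 is proved here. The remaining proofs are in Appendix A.

**Assumption 1.** For known $k$, $\mu$ and $b\in[0,1]$, every $\hat R(s)-b$ and every $\hat P(s,s')-b$ is a $(k,\mu)$-tensor.

The case $b=0$ is the rank and coherence model of Tesseract, with coherence normalised as in Jain and Oh (2014). The offset $b$ allows a constant background without using a component.

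**Assumption 2 (used only where stated).** In each decomposition (1) and each mode $i$, the Gram matrix $(\langle f_{r,i},f_{r',i}\rangle)_{r,r'}$ has smallest eigenvalue at least a known $\sigma\in(0,1]$.

Orthogonal factors have $\sigma=1$. Neither assumption restricts the weights.

**Assumption 3 (used only in Theorem 4).** Some known policy reaches any given state, from any start, in expected time at most $\tau$, where $\tau\ge1$.

Any one policy with an irreducible state chain will do.

We first bound how much of a tensor's mass can sit on one joint action.

**Theorem 1.** *Every $(k,\mu)$-tensor $g$ of order $m$ satisfies*

$$\|g\|_\infty^2\le D(m,k-1)\,\|g\|_2^2 .$$

*For $\mu>1$ the constant is best possible. If the factors satisfy Assumption 2, it may be replaced by $k\mu^{2m}/\sigma$.*

*Proof.* We induct on $m$, for all $k$ at once. The cases $m=0$ and $g=0$ are immediate.

Extend $\phi_1=f_{1,1}$ to an orthonormal basis $\phi_1,\dots,\phi_q$ of $\mathbb R^U$, and write $g(a,y)=\sum_l\phi_l(a)g_l(y)$. Then

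$$g_l=\sum_rw_r\langle f_{r,1},\phi_l\rangle\, f_{r,2}\otimes\cdots\otimes f_{r,m}.$$

Thus $g_1$ is a $(k,\mu)$-tensor. For $l\ge2$ the term $r=1$ vanishes, so $g_l$ is a $(k-1,\mu)$-tensor. Also $\sum_l\|g_l\|_2^2=\|g\|_2^2$ and $\sum_l\phi_l(a)^2=q$. The induction hypothesis and Cauchy–Schwarz give

$$g(a,y)^2\le\Big[\phi_1(a)^2D(m-1,k-1)+\big(q-\phi_1(a)^2\big)D(m-1,k-2)\Big]\|g\|_2^2 .$$

The bracket is nondecreasing in $\phi_1(a)^2$, which is at most $\mu^2$. By (2), it is at most $D(m,k-1)$. Sharpness is shown in (10) below.

Under Assumption 2 with $m\ge1$, the Gram matrix of the rank-one terms is an entrywise product $G\circ H$. Here $G\succeq\sigma I$, and $H\succeq0$ has unit diagonal. The Schur product theorem gives $(G-\sigma I)\circ H\succeq0$, so $\|g\|_2^2\ge\sigma\sum_rw_r^2$. On the other hand, $\|g\|_\infty^2\le k\mu^{2m}\sum_rw_r^2$. ∎

Every element of $\mathcal R_j$ or $\mathcal L_j$ is a combination of the corresponding partial products in (1). Hence (4) holds with $\Lambda(m)=D(m,k-1)$, and with $\Lambda(m)=k\mu^{2m}/\sigma$ under Assumption 2.

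We now state the main result. The notation $\tilde O(N)$ hides a fixed power of $\log(2N|S|/\delta)$.

**Theorem 2 (Entrywise estimation of $\hat R,\hat P$).** *Let Assumption 1 hold and let $\epsilon,\delta\in(0,1)$. From at most $N_0$ transitions per state, one can compute estimates such that, with probability at least $1-\delta$,*

$$\|\bar R(s)-\hat R(s)\|_\infty\le\epsilon,\qquad\|\bar P(s,s')-\hat P(s,s')\|_\infty\le\epsilon\qquad\text{for all }s,s'. \tag{7}$$

*(a) Algorithm 2 achieves*

$$N_0=\tilde O\big(n^6k^4|S|\,D(n,k)/\epsilon^2\big).$$

*(b) Under Assumption 2, Algorithm 1 achieves*

$$N_0=\tilde O\big(n^3k^4\sigma^{-2}\mu^{2(n-1)}q/\epsilon^2\big).$$

*(c) Without Assumption 2, Algorithm 1 achieves*

$$N_0=\tilde O\big(n^3k^2D(n,2k-1)/\epsilon^2\big).$$

*Algorithm 1 evaluates an entry with one linear program. Algorithm 2 builds the whole model with $(nk/\epsilon)^{O(k)}\mathrm{poly}(N_0)$ linear programs. All these programs have size polynomial in $N_0$.*

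For three agents with orthogonal factors, the sampling condition in Tesseract involves $\mu^6(w^{\max}/w^{\min})^4q^{3/2}$. Part (b) replaces this by $\mu^4q$. Part (a) needs no spectral assumption, and its exponent of $q$ is at most $k$ for any number of agents.

The next theorem shows that these rates are optimal.

**Theorem 3 (Lower bounds).** *Let $2\le\mu\le\sqrt q$, $1\le k\le n$ and $\epsilon\le1/60$. Suppose a learner uses at most $N$ transitions per state and achieves (7) with probability at least $3/4$ on every two-state MMDP satisfying Assumption 1.*

*(a) If $b=1/2$, then $N\ge D(n,k)/(480n^2\epsilon^2)$.*

*(b) If $b=0$, then $N\ge q^k/(96\epsilon^2)$.*

*(c) If $b=1/2$, $n\ge2k-1$, $\epsilon\le(4e)^{-2k}$ and the learner is non-adaptive, then $N\ge q^{2k-1}/(96\epsilon^2)$.*

*The hard instances have known deterministic rewards, and all their transition probabilities lie in $[1/4,3/4]$.*

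Since $\log D(n,k)\le n\log q$, part (a) matches Theorem 2(a) up to a polynomial in $n,k,|S|$ and $\log(q/\epsilon)$.

For $k=1$, Assumption 2 holds with $\sigma=1$, and $D(n,1)\ge\mu^{2(n-1)}q$. So part (a) also matches Theorem 2(b), up to a polynomial in $n,k,1/\sigma$ and logarithms. In particular, the factor $\mu^{2(n-1)}$ is unavoidable.

For $b=0$, part (b) gives the exact exponent of $q$. A constant is a rank-one tensor of coherence one, so for $k\ge2$ part (a) also applies to $b=0$, with $D(n,k-1)$ in place of $D(n,k)$.

**Theorem 4 (Evaluation of every policy).** *Under Assumption 3, the estimates in any part of Theorem 2 can be obtained from one trajectory of length $O(\tau(|S|N_0+\log(1/\delta)))$. With probability at least $1-2\delta$, they define an MMDP whose action values satisfy*

$$|Q^\pi(s,\mathbf u)-\bar Q^\pi(s,\mathbf u)|\le\frac{\epsilon}{1-\gamma}+\frac{\gamma|S|\epsilon}{(1-\gamma)^2}$$

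*for all stationary policies $\pi$ and all $s,\mathbf u$. An optimal policy of this model is suboptimal by at most twice this bound.*

## 5 Related Work

**Tensor models in reinforcement learning.** The model and the estimation problem come from Mahajan et al. (2021a), whose analysis builds on Jain and Oh (2014). Mahajan et al. (2021b) restate the bound for factored action spaces. Van Der Vaart et al. (2021) study decompositions across states and actions empirically.

**Tensor completion.** Under uniform sampling, $q^{n/2}$ is a conjectured barrier for efficient noisy completion (Barak and Moitra, 2016). Cai et al. (2019) obtain entrywise bounds at that scale for well-conditioned third-order tensors.

Designed sampling is already known to give nearly linear dependence on $q$ under further conditions. Krishnamurthy and Singh (2013) obtain a noiseless bound containing an analogue of our factor $\mu^{2(n-1)}q$, multiplied by $k^{n-1/2}$. Zhang (2019) requires rank conditions on the sampled blocks. Haselby et al. (2024) treat noiseless CP tensors under nondegeneracy conditions.

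The closest recent result is wedge sampling (Luo et al., 2026). It is nearly linear in $q$ for fixed order, rank, coherence and condition number, and it tolerates noise under signal-to-noise conditions. Its CP-incoherent tensors satisfy Assumption 2 with $\sigma=1/2$. Theorem 2(b) gives entrywise guarantees at every order with no condition number for the weights and no signal-to-noise requirement. We know of no earlier determination of the rate for arbitrary incoherent factors.

**Sources of the techniques.** Prefix and suffix tables appear in automata learning (Beimel et al., 2000) and tensor-train cross approximation (Oseledets and Tyrtyshnikov, 2010; Savostyanov, 2014). The idea of solving for a whole chain of bounded coefficient vectors, with a potential argument to limit the growth of the table, is adapted from Golowich, Liu and Shetty (2025), who build on Liu and Moitra (2025). Their guarantees concern total variation between sequence distributions.

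Determinant doubling is the barycentric spanner argument of Awerbuch and Kleinberg (2004). Theorem 1 is analogous to Turán-type inequalities for exponential sums (Nazarov, 1993), which also need no separation between components. The lower bounds use finite differences, as in border-rank constructions, and moment matching, as in mixture estimation (Wu and Yang, 2020). Theorem 4 uses the standard simulation argument (Kearns and Singh, 2002).

## 6 Conclusions & Future Work

Uniform recovery of a low-rank MMDP has cost nearly linear in $q$ when the factors are well conditioned. For arbitrary factors, cancellation between components raises the cost to $D(n,k)/\epsilon^2$, and attaining this rate requires adaptive exploration in general.

We have not optimised the polynomial factors in $n$, $k$ and $|S|$, and we report no experiments. Our guarantees do not address the computational cost of planning. Matching lower bounds for $\mu<2$ and extensions to partial observability remain open.

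## A Additional Proofs

### A.1 Proof of Theorem 2

We first treat one tensor $T$, with the offset subtracted.

**Lemma 1 (Harmonic lists).** *Let $V$ be a space of functions on $U^m$ that has dimension at most $k$ and satisfies (4). With probability at least $1-\delta/(4n)$, a harmonic list $(y_i,\omega_i)$ satisfies*

$$\|g\|_\infty\le\max_i\omega_i|g(y_i)|\qquad\text{for all }g\in V.$$

*Its cost is $\tilde O(k\Lambda(m))$.*

*Proof.* The case $m=0$ is trivial. Write $\Lambda=\Lambda(m)$ and $L=\lceil C\Lambda\rceil$. The cost is at most $\sum_{i\le L}16C\Lambda/i\le16C\Lambda(1+\ln L)$.

Fix $g_0\in V$ with $\|g_0\|_2=1$. Since $Cg_0^2\le L$ everywhere, a uniform point $y$ satisfies

$$\sum_{i=1}^L\Pr[Cg_0(y)^2>i]\ge\mathbb E[Cg_0(y)^2-1]=C-1.$$

By independence, some $i$ has $|g_0(y_i)|>\sqrt{i/C}$, except with probability at most $e^{1-C}$.

The unit sphere of $V$ has a net of radius $1/(2\sqrt{C\Lambda})$ and size at most $(5\sqrt{C\Lambda})^k$. Using $k\ln C\le C+k\ln k$ and the definition of $C$, we get

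$$(5\sqrt{C\Lambda})^ke^{1-C}\le\delta/(4n).$$

So, with the stated probability, every net point has such an index.

Let $g\in V$ be a unit vector and $g_0$ a nearest net point. By (4), $\|g-g_0\|_\infty\le1/(2\sqrt C)$. At the index belonging to $g_0$, we therefore have $|g(y_i)|\ge\frac12\sqrt{i/C}$. Hence $\omega_i|g(y_i)|\ge\sqrt\Lambda\ge\|g\|_\infty$. ∎

**The good event.** Apply Lemma 1 to each pair $(Y_j,\mathcal R_j)$ and, for Algorithm 1, to each pair $(X_j,\mathcal L_j)$.

Conditionally on the past, Hoeffding's inequality shows that a table entry has error above $\eta/(v(x)\omega(y))$ with probability at most $2e^{-2\ell}\le\delta/(2M)$. Thus, with probability at least $1-\delta$, all the conclusions of Lemma 1 hold and, for every $\alpha\in\mathbb R^{X_j}$ and $a\in U$,

$$\|\bar T_\alpha-T_\alpha\|_{(j)}\le\eta|\alpha|_v\quad(j\ge1),\qquad\|\bar T_{\alpha,a}-T_{\alpha,a}\|_{(j+1)}\le\eta|\alpha|_v\quad(j<n). \tag{8}$$

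We work on this event and put $\xi=\eta/\omega_{\max}$.

**Lemma 2 (Certificates).** *Let $z\in U^m$.*

*(i) Every certificate for $z$ satisfies $\|T_z-T_{\alpha_m}\|_\infty\le6m\eta$. If $m=n$, its value is within $(6n+1)\eta$ of $T(z)$.*

*(ii) Suppose that for each $1\le j\le m$ some $\alpha_j$ has $|\alpha_j|_v\le1$ and $\|T_{z_{\le j}}-T_{\alpha_j}\|_\infty\le\xi$. Then these vectors, with $\alpha_0=1$, form a certificate.*

*Proof.* Put $h_j=T_{\alpha_{j-1},z_j}-T_{\alpha_j}$, which belongs to $\mathcal R_j$.

For (i), equations (5) and (8) give $\|h_j\|_{(j)}\le6\eta$. Lemma 1 then gives $\|h_j\|_\infty\le6\eta$. Moreover,

$$T_{z_{\le j}}-T_{\alpha_j}=(T_{z_{\le j-1}}-T_{\alpha_{j-1}})(z_j,\cdot)+h_j.$$

The error is zero at $j=0$ and grows by at most $6\eta$ per step. Replacing $T_{\alpha_n}$ by $\bar T_{\alpha_n}$ adds at most $\eta$.

For (ii), the same identity gives $\|h_j\|_\infty\le2\xi$, so $\|h_j\|_{(j)}\le2\eta$. Adding the two errors from (8) yields (5). ∎

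**Correctness of Algorithm 1.** Fix $z\in U^j$. By Lemma 1, the functional $g\mapsto g(z)$ on $\mathcal L_j$ has norm at most one with respect to $\max_{x\in X_j}v(x)|g(x)|$. The dual of this weighted maximum norm is $|\cdot|_v$.

By Hahn–Banach, some $\alpha$ with $|\alpha|_v\le1$ satisfies $g(z)=\sum_x\alpha(x)g(x)$ for every $g\in\mathcal L_j$. Taking $g=T(\cdot,y)$ for each $y$ shows that $T_z=T_\alpha$. By Lemma 2, every joint action has a certificate, and its value has error at most $7n\eta=\epsilon$.

**Cost of Algorithm 1.** The number of observations is

$$O\Big(\frac{\ell}{\eta^2}\sum_{j=1}^n\big[q\operatorname{cost}(X_{j-1})+\operatorname{cost}(X_j)\big]\operatorname{cost}(Y_j)\Big).$$

By Lemma 1, this is

$$\tilde O\Big(\frac{n^3k^2}{\epsilon^2}\max_j\big[q\Lambda(j-1)+\Lambda(j)\big]\Lambda(n-j)\Big).$$

For $\Lambda(m)=k\mu^{2m}/\sigma$, the maximum is at most $2k^2\sigma^{-2}\mu^{2(n-1)}q$, because $\mu^2\le q$. For $\Lambda(m)=D(m,k-1)$, it is at most $2D(n,2k-1)$, by (3) and $q=D(1,1)$.

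We turn to Algorithm 2.

**Lemma 3 (Restarts).** *Algorithm 2 needs at most $J$ restarts.*

*Proof.* For the analysis only, we maintain a basis of each nonzero $\mathcal R_j$. Let $d=\dim\mathcal R_j$. Normalise the determinant on $\mathcal R_j$ so that its largest absolute value on $d$-tuples of slices is one. Take a maximising tuple, multiplied by $\xi/(2k)$, as the initial basis.

When a prefix $x$ is appended to $X_j$, expand $T_x$ in the current basis. If some coefficient exceeds two in absolute value, replace the corresponding basis vector by $T_x$.

Each replacement more than doubles the absolute determinant, which starts at $(\xi/(2k))^d$ and never exceeds one. There are therefore at most $k\log_2(2k/\xi)$ replacements per level, and at most $J$ in total.

Suppose appending $x$ causes no replacement. All its coefficients then lie in $[-2,2]$. The surviving initial vectors contribute at most $2k\cdot\xi/(2k)=\xi$ in maximum norm. The other basis vectors are slices of earlier members of $X_j$, whose weights are $2k$. They contribute some $T_\alpha$ with $|\alpha|_v\le1$.

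If a restart caused no replacement at any level, Lemma 2(ii) would thus give a certificate for the failed prefix from the old table. This is a contradiction, so every restart causes a replacement. ∎

**Correctness of Algorithm 2.** Suppose $\alpha,\alpha'$ are close and are the last vectors of certificates at level $j$. Let $\beta$ be as in (6). Then $|\alpha-\alpha'-\beta|_v\le3$, so (6), (8) and Lemma 1 give $\|T_{\alpha-\alpha'-\beta}\|_\infty\le6\eta$. Also $\|T_\beta\|_\infty\le2k|\beta|_v\le\eta$.

Applying Lemma 2(i) to both prefixes shows that, in the final pass,

$$\|T_{za}-T_{\mathrm{next}(z,a)}\|_\infty\le(12j+7)\eta\qquad(z\in Z_{j-1},\ a\in U).$$

Summing along the path of $\mathbf u$ and adding the error of the final value, the total error is at most

$$\sum_{j=1}^n(12j+7)\eta+(6n+1)\eta=(6n^2+19n+1)\eta\le26n^2\eta=\epsilon.$$

**Cost of Algorithm 2.** The lists $X_j$ hold at most $1+nJ$ prefixes in total, each of weight at most $2k$. Every $Y_j$ has cost $\tilde O(kD(n-1,k-1))$. The number of observations is therefore

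$$\tilde O\big(nJ\cdot qk^2\cdot kD(n-1,k-1)/\eta^2\big)=\tilde O\big(n^6k^4D(n,k)/\epsilon^2\big),$$

where (3) gives $qD(n-1,k-1)\le D(n,k)$.

To bound the computation, fix a pass and a level $j$. Put $\zeta=\eta/(2k)$ and $K=\{T_\beta:|\beta|_v\le1\}$. This is a compact symmetric convex set of dimension at most $k$.

If $|\alpha|_v,|\alpha'|_v\le1$ and $T_\alpha-T_{\alpha'}\in\zeta K$, then (8) shows that $\alpha$ and $\alpha'$ are close. The stored vectors of $Z_j$ are pairwise not close. They therefore give disjoint translates of $(\zeta/2)K$ inside $(1+\zeta/2)K$. Comparing volumes gives $|Z_j|\le W:=(1+4k/\eta)^k$. Hence the algorithm solves $O(JnqW^2)$ linear programs.

**From one tensor to the model.** A transition from $s$ gives an observation of $\hat R(s)$ through the reward, and of $\hat P(s,s')$ through the indicator of the next state $s'$. Subtract $b$ from these observations, and use failure probability $\delta/(|S|(|S|+1))$ for each tensor.

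Algorithm 1 uses the same lists and transitions for all $|S|+1$ tensors at a state. Algorithm 2 runs once for each tensor. A union bound proves all three parts. ∎

### A.2 Proof of Theorem 3

Identify $U$ with $\mathbb Z_q$. Translating the arguments of a tensor preserves its rank and coherence.

Given $T:U^n\to[1/4,3/4]$, define an MMDP on $\{s_0,s_1\}$ as follows. From $s_0$, action $\mathbf u$ leads to $s_1$ with probability $T(\mathbf u)$. From $s_1$, the next state is uniform. The reward is zero at $s_0$ and one at $s_1$. This MMDP satisfies Assumption 1 whenever $T-b$ and $1-T-b$ are $(k,\mu)$-tensors. We then call $T$ *admissible*.

**Lemma 4 (Testing).** *Let $\|h\|_\infty=3\epsilon$ and $\|h\|_2^2\le9\epsilon^2/B$. Suppose that for each $\mathbf a\in U^n$ there are admissible $T_{\mathbf a},T'_{\mathbf a}$ with $T'_{\mathbf a}-T_{\mathbf a}=h(\cdot-\mathbf a)$. If $T_{\mathbf a}$ does not depend on $\mathbf a$, or if the learner is non-adaptive, then $N\ge B/(96\epsilon^2)$.*

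*Proof.* Let $N(\mathbf u)$ be the expected number of requests for $(s_0,\mathbf u)$ under $T_{\mathbf a}$. Under either hypothesis, it does not depend on $\mathbf a$.

Bernoulli laws with means $p,p'\in[1/4,3/4]$ have KL divergence at most $\frac{(p-p')^2}{p'(1-p')}\le\frac{16}3(p-p')^2$. By the chain rule, the laws of the learner's history satisfy

$$\mathrm{KL}(T_{\mathbf a}\,\|\,T'_{\mathbf a})\le\frac{16}3\sum_{\mathbf u}N(\mathbf u)h(\mathbf u-\mathbf a)^2.$$

The average of the right side over $\mathbf a$ is at most $48N\epsilon^2/B$.

The event that the estimate is entrywise within $\epsilon$ of $T_{\mathbf a}$ has probability at least $3/4$ under $T_{\mathbf a}$ and at most $1/4$ under $T'_{\mathbf a}$. By Pinsker's inequality, each divergence is at least $1/2$. ∎

**Extremal tensors.** The following construction needs only $\mu>1$. Define unit vectors in $\mathbb R^U$ by

$$f_\theta(0)=\sqrt q\cos\theta,\qquad f_\theta(a)=\sqrt{q/(q-1)}\,\sin\theta\quad(a\ne0).$$

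Set $\theta_0=\arccos(\mu/\sqrt q)$ and $\psi=\arccos(1/\sqrt q)-\theta_0>0$. The vectors $f=f_{\theta_0}$ and $f^\perp=f_{\theta_0-\pi/2}$ are orthonormal, with $f(0)=\mu$ and $f^\perp(0)=\sqrt{q-\mu^2}$.

For $0\le\varphi\le\psi$, the vector $f_{\theta_0+\varphi}=f\cos\varphi-f^\perp\sin\varphi$ has coherence at most $\mu$. At $\varphi=\psi$ it is constant, and $\psi\le\pi/2-\theta_0$. Thus

$$1=f\cos\psi-f^\perp\sin\psi,\qquad\sin^2\psi\le\mu^2/q. \tag{9}$$

Expand

$$F(x)=(f-xf^\perp)^{\otimes n}=\sum_{t=0}^n(-x)^te_t.$$

Here $e_t$ is the sum of all products with $f^\perp$ in exactly $t$ modes and $f$ in the others. These tensors are orthogonal, and

$$\|e_t\|_2^2=\binom nt,\qquad e_t(\mathbf 0)=\binom nt\mu^{n-t}(q-\mu^2)^{t/2}.$$

Let $\mathcal E=\operatorname{span}\{e_0,\dots,e_{k-1}\}$, with $e_t=0$ for $t>n$. Every element of $\mathcal E$ is a limit of $(k,\mu)$-tensors. Indeed, the $t$-th forward difference of $F$ at zero with step $\rho$, divided by $t!(-\rho)^t$, tends to $e_t$ as $\rho\downarrow0$. For $t<k$, all these differences are combinations of the same $k$ rank-one tensors $F(0),F(\rho),\dots,F((k-1)\rho)$. Their factors have coherence at most $\mu$ once $(k-1)\rho\le\tan\psi$.

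In particular, $G=\sum_{t<k}\mu^{n-t}(q-\mu^2)^{t/2}e_t$ belongs to $\mathcal E$ and satisfies

$$G(\mathbf 0)=\|G\|_2^2=D(n,k-1). \tag{10}$$

This proves the sharpness claim of Theorem 1, since the construction works at every order.

**Part (a).** We find $g'\in\mathcal E$ and $c\in\{0,1\}$ such that $g=g'-c$ is nonzero and

$$\|g\|_\infty^2\ge\frac{D(n,k)}{4n^2}\|g\|_2^2,\qquad c\le3\|g\|_\infty. \tag{11}$$

Let $d_t=\binom nt\mu^{2(n-t)}(q-\mu^2)^t$. Then $d_{t+1}=\frac{n-t}{t+1}\cdot\frac{q-\mu^2}{\mu^2}\,d_t$.

*Case 1: $q<2n\mu^2$.* Here $d_k\le n(2n-1)d_{k-1}$, so $D(n,k)\le2n^2D(n,k-1)$. By (10), we may take $g'=G$ and $c=0$.

*Case 2: $q\ge2n\mu^2$.* Here $d_0\le d_1\le\dots\le d_n$, so $D(n,k)\le2kd_k$. Let $c=1$ and let $g'$ be the orthogonal projection of the constant tensor $1$ onto $\mathcal E$. By (9),

$$-g=\sum_{t\ge k}(\cos\psi)^{n-t}(-\sin\psi)^te_t.$$

It follows that

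$$\|g\|_2^2=\Pr[\mathrm{Bin}(n,\sin^2\psi)\ge k]\le\binom nk\sin^{2k}\psi.$$

Put $A=\mu\cos\psi$. Evaluating (9) at zero gives $A-1=\sqrt{q-\mu^2}\sin\psi>0$. Therefore $-g(\mathbf 0)=\sum_{t\ge k}\binom nt(1-A)^tA^{n-t}$. We use the polynomial identity

$$\sum_{t\ge k}\binom ntp^t(1-p)^{n-t}=k\binom nk\int_0^px^{k-1}(1-x)^{n-k}\,dx$$

at $p=1-A$. Since $1+x\ge Ax/(A-1)$ on $[0,A-1]$, it gives

$$|g(\mathbf 0)|=k\binom nk\int_0^{A-1}x^{k-1}(1+x)^{n-k}\,dx\ge\frac kn\binom nkA^{n-k}(A-1)^k. \tag{12}$$

By (9), $\cos^2\psi\ge1-1/(2n)$. Consequently,

$$\frac{g(\mathbf 0)^2}{\|g\|_2^2}\ge\frac{k^2}{n^2}\,d_k\cos^{2(n-k)}\psi\ge\frac{k^2d_k}{2n^2}\ge\frac{D(n,k)}{4n^2}.$$

Also $\cos\psi\ge1-1/(3n)$ and $\mu\ge2$, so $A-1\ge1-2/(3n)$. Bernoulli's inequality gives $(A-1)^k\ge1/3$. Since $\frac kn\binom nk\ge1$, equation (12) gives $|g(\mathbf 0)|\ge1/3$. This establishes (11).

In either case, replace $g'$ by a sufficiently close $(k,\mu)$-tensor and redefine $g=g'-c$. Then (11) holds with $5n^2$ in place of $4n^2$ and $4$ in place of $3$. Set

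$$T_{\mathbf a}=\frac12+\frac{3\epsilon c}{\|g\|_\infty},\qquad T'_{\mathbf a}=\frac12+\frac{3\epsilon\,g'(\cdot-\mathbf a)}{\|g\|_\infty}.$$

Both tensors lie within $15\epsilon\le1/4$ of $1/2$, so both are admissible for $b=1/2$. The first does not depend on $\mathbf a$. Lemma 4 applies with $h=3\epsilon g/\|g\|_\infty$ and $B=D(n,k)/(5n^2)$.

**Part (b).** Let $\chi_i(\mathbf u)=\mathbf 1[u_i=0]$ and $H_m(x)=\prod_{i\le m}(1+x\chi_i)$. For $|x|\le1$, this is a rank-one tensor whose factors have coherence at most two. As a polynomial in $x$, it has degree $m$, constant term $1$ and leading coefficient $\prod_{i\le m}\chi_i$.

For distinct $x_1,\dots,x_k\in[-1,1]$, Lagrange interpolation gives scalars $\lambda_r$ with

$$\sum_{r=1}^k\lambda_rH_k(x_r)=1-\prod_{r=1}^k(-x_r)\prod_{i\le k}\chi_i.$$

To see this, note that $H_k(x)-\prod_r(x-x_r)\prod_{i\le k}\chi_i$ has degree below $k$, and evaluate its interpolant at zero.

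We can choose the nodes so that $\prod_r(-x_r)$ equals either $6\epsilon$ or $-6\epsilon$. Hence both tensors $\frac12\pm3\epsilon\prod_{i\le k}\chi_i$ are $(k,2)$-tensors. Apply Lemma 4 with $T_{\mathbf a}=1/2$, $h=3\epsilon\prod_{i\le k}\chi_i$ and $B=q^k$.

**Part (c).** Let $m=2k-1$. Define $G_{\rm odd}$ and $G_{\rm even}$ by summing $\binom mrH_m(r/m)$ over odd and even $r\in\{0,\dots,m\}$ respectively. Each is a $(k,2)$-tensor with entries in $[0,2^{2m-1}]$. The $m$-th finite difference of $H_m$ gives

$$G_{\rm odd}-G_{\rm even}=\frac{m!}{m^m}\prod_{i\le m}\chi_i.$$

Put $\kappa=3\epsilon m^m/m!\le3\epsilon e^m$. The hypothesis on $\epsilon$ gives $\kappa2^{2m-1}\le1/4$. Thus

$$T_{\mathbf a}=\tfrac12+\kappa G_{\rm even}(\cdot-\mathbf a),\qquad T'_{\mathbf a}=\tfrac12+\kappa G_{\rm odd}(\cdot-\mathbf a)$$

are admissible for $b=1/2$. The non-adaptive case of Lemma 4 applies with $B=q^m$. ∎

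### A.3 Proof of Theorem 4

To serve a request $(s,\mathbf u)$, follow the policy of Assumption 3 until the state is $s$, and then play $\mathbf u$. By the strong Markov property, the observation has the required conditional law.

By Markov's inequality, each block of $\lceil2\tau\rceil+1$ steps serves a request with conditional probability at least $1/2$. There are at most $|S|N_0$ requests. A Chernoff bound gives the stated trajectory length, except with probability $\delta$.

Now assume (7). Clip the estimated rewards to $[0,1]$ and call the result $\tilde R$. Replace each estimated transition vector by a probability vector $\tilde P(\cdot|s,\mathbf u)$ within $\epsilon$ of it in every coordinate. One exists because the true vector qualifies. Then

$$\|\tilde P(\cdot|s,\mathbf u)-P(\cdot|s,\mathbf u)\|_1\le2|S|\epsilon.$$

Subtracting the Bellman equations of the two models gives

$$Q^\pi-\bar Q^\pi=R-\tilde R+\gamma(P-\tilde P)V^\pi+\gamma\tilde P(V^\pi-\bar V^\pi).$$

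The values $V^\pi$ lie in $[0,1/(1-\gamma)]$, and $P-\tilde P$ annihilates constants. Hence

$$\|Q^\pi-\bar Q^\pi\|_\infty\le\epsilon+\frac{\gamma|S|\epsilon}{1-\gamma}+\gamma\|Q^\pi-\bar Q^\pi\|_\infty.$$

Rearranging proves the bound. Applying it to an optimal policy of each model proves the last claim. ∎

## B Discussion

### B.1 The Frobenius norm

Consider the two-state MMDPs of Appendix A.2 with $T\equiv1/2$ and $T'\equiv1/2+3\epsilon q^{-n/2}$, where $\epsilon\le1/12$. Both tensors have rank one, coherence one and weight ratio one. Their unnormalised Frobenius distance is $3\epsilon$.

Each transition contributes at most $48\epsilon^2q^{-n}$ to the KL divergence. As in Lemma 4, Frobenius accuracy $\epsilon$ with probability $3/4$ requires at least $q^n/(96\epsilon^2)$ transitions. A bound of order $q^{n/2}$ in that norm is therefore possible only if its hidden factors themselves grow like $q^{n/2}$.

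For deterministic rewards, as in Mahajan et al. (2021a), the Frobenius guarantee can be kept. The reward table of Algorithm 1 is then exact. Solving (5) with $\eta=0$ on the same table recovers every $\hat R(s)$ exactly, by the argument of Appendix A.1.

### B.2 The lower bounds also apply to policy evaluation

In the two-state MMDP, let $\gamma>0$ and consider the policy that plays $\mathbf u$ at $s_0$. Writing $t=T(\mathbf u)$, its value at $s_0$ is

$$\frac{\gamma t}{(1-\gamma)\big(1+\gamma(t-1/2)\big)}.$$

The derivative in $t$ is at least $2\gamma/9$ on $[0,1]$. Evaluating all these policies to accuracy $\gamma\epsilon/5$ therefore determines every entry of $T$ to accuracy $\epsilon$. So Theorem 3 also constrains any method that evaluates all policies simultaneously, whether or not it builds a model.
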